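# A Counterexample and a Corrected Convergence Theorem for a Filter Method for MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter method of Leyffer and Munson for mathematical programs with equilibrium constraints (MPECs) was designed to guarantee a B-stationary accumulation point. We show that this guarantee is false. For every choice of the method's parameters, we construct an infinitely differentiable MPEC on which the iterates converge, from an open set of starting points, to a point with a first-order descent direction. The problem satisfies MPEC-LICQ, and all subproblems are solved globally.

We then determine what the original assumptions do imply. These assumptions are bounded iterates, $C^2$ data, a piecewise MFCQ, and inspection of all nearly active pieces. Under them, every infinite run has an M-stationary accumulation point. It has a B-stationary one if the data are also analytic or locally definable in an o-minimal structure. For data in a Denjoy–Carleman class, the original guarantee holds if and only if the class is quasianalytic.

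**Keywords:** Complementarity Constraints, Filter Methods, B-Stationarity, M-Stationarity, Quasianalytic Functions.

**AMS-MSC:** 90C33, 90C55, 26E10

## 1 Introduction

We study the MPEC

$$
\underset{z=(x,y)}{\text{minimize}}\ \ f(z)\quad\text{subject to}\quad c(z)\ge 0,\qquad 0\le y\ \perp\ F(z)\ge 0, \tag{1.1}
$$

with $z\in\mathbb R^n$ and $y\in\mathbb R^q$. Linearizing the data inside a trust region gives a linear program with equilibrium constraints:

$$
\text{LPEC}(z,\rho)\quad\left\{\begin{aligned}
\underset{d}{\text{minimize}}\quad&\nabla f(z)^Td\\
\text{subject to}\quad&c(z)+\nabla c(z)^Td\ge0,\\
&0\le y+d_y\ \perp\ F(z)+\nabla F(z)^Td\ge0,\\
&\|d\|_\infty\le\rho .
\end{aligned}\right.
$$

**Definition 1.1.** *A feasible point $z$ is* B-stationary *if $d=0$ solves LPEC$(z,\rho)$ for some $\rho>0$.*

Leyffer and Munson (2007) combine LPEC steps with a filter in a sequential LPEC (SLPEC) method. Their aim is to avoid weaker limits, such as M-stationary points, which they call spurious. Their main result, Theorem 4.1, asserts the following property under the assumptions recalled in Section 3.

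> **(B)** Every infinite sequence of iterates has a B-stationary accumulation point.

Later work obtains B-stationarity by keeping the iterates feasible. Kirches et al. (2022) treat bound-constrained MPECs, Hu et al. (2026) treat linear and quadratic programs with complementarity constraints, and Nurkanović and Leyffer (2025) solve a nonlinear program at each major iteration. None of these results covers the filter method, whose iterates may be infeasible.

The closest precedent for our work is the erratum of Fukushima and Tseng (2007). They found that the proof for their active-set method gave only M-stationarity, and they modified the method. For augmented Lagrangian methods, Birgin and Martínez (2026) give limits that satisfy MPEC-LICQ and are not B-stationary. We know of no earlier counterexample to (B).

Our main contribution is to show that (B) is false and to find out how much of it can be recovered. Under the original assumptions, we prove the following.

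1. Property (B) fails for $C^\infty$ data, even with MPEC-LICQ and global LPEC solves (Theorem 4.1).
2. Every infinite run has an M-stationary accumulation point (Theorem 5.1).
3. Property (B) holds for locally definable data, which include polynomial and analytic data (Theorem 5.2).
4. Property (B) holds throughout a Denjoy–Carleman class if and only if that class is quasianalytic (Corollary 5.1).

Section 2 locates the error in the original proof, and Section 3 states the algorithm. Section 4 gives the counterexample, and Section 5 proves the positive results. Section 6 shows that a fixed number of least-norm second-order corrections does not restore (B).

**Notation.** Unmarked norms and distances are $\ell_\infty$. Iterates are written $z^{(k)}$, with $f^{(k)}:=f(z^{(k)})$ and likewise for other functions. The unit vector of a variable $y$ is $e_y$. The feasible set of (1.1) is $\Omega$.

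## 2 Motivation

### 2.1 Pieces and Stationarity

Put $G(z):=(c(z),y,F(z))$. For $J\subseteq\{1,\dots,q\}$, define the *piece*

$$
K_J:=\{(a,b,b')\ge0:\ b_j=0\ \text{ for } j\in J,\quad b'_j=0\ \text{ for } j\notin J\},
$$

and let $K$ be the union of the pieces. Then $\Omega=G^{-1}(K)$, and the linearized constraints read $G(z)+G'(z)d\in K$. Infeasibility is measured by

$$
h_c(z):=\|\min(0,c(z))\|,\qquad h_F(z):=\|\min(y,F(z))\|,\qquad h:=\max(h_c,h_F).
$$

A componentwise check gives $h(z)=\operatorname{dist}(G(z),K)$.

A point $z\in\Omega$ satisfies *MPEC-MFCQ* if, for every piece containing $G(z)$, the system $G(\cdot)\in K_J$ satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at $z$. The stronger *MPEC-LICQ* requires the vanishing components of $G$ to have linearly independent gradients.

**Definition 2.1.** *A feasible point $z$ is* M-stationary *if there are multipliers with*

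$$
\nabla f(z)=\nabla c(z)\lambda+\nabla F(z)\mu+(0,\nu),\qquad 0\le\lambda\perp c(z),
$$

*such that $\nu_j=0$ if $y_j>0$, and $\mu_j=0$ if $F_j(z)>0$. If $y_j=F_j(z)=0$, then either $\mu_j\nu_j=0$ or both multipliers must be positive.*

### 2.2 How a Filter Can Hide a Corner

The original proof adapts an argument of Fletcher et al. (2002) and Chin and Fletcher (2003). Near a feasible point that is not B-stationary, it claims a predicted reduction proportional to $\rho$ as soon as $\rho$ exceeds a multiple of $h(z)$. This is estimate (4.18) in Lemma 4.2 of Leyffer and Munson (2007).

The estimate is incorrect because $h$ measures the distance to the *nearest* piece, while descent may require another piece. For example, minimize $-y$ subject to $0\le y\perp x\ge0$. The origin is not B-stationary. At $(x,y)=(t,0)$ with $t>0$, we have $h=0$, but the predicted reduction is zero for all $\rho<t$. The correct threshold involves the distance to the descent piece, as in Kirches et al. (2022, Lemma 4.5).

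This gap alone does not refute (B), since the radius is reset at every iteration and the LPEC does see the corner. A step of length $\rho$ around the corner gains order $\rho$ in the objective and creates a violation of order at most $\rho^2$. Near a limit with value $f^*$, only a filter entry with $f^*-f^{(l)}\gtrsim\rho$ and $h^{(l)}\lesssim\rho^2$ can reject that step. Rejection at all scales therefore calls for entries with

$$
h^{(l)}\to0,\qquad f^*-f^{(l)}\gtrsim\sqrt{h^{(l)}} .
$$

Section 4 produces such entries by making the iterates climb a smooth staircase. Section 5 shows that definable data do not allow this behavior at the lowest limiting level.

## 3 Algorithm Statement

### 3.1 The SLPEC-Filter Algorithm

The parameters are $0<\gamma\le\sigma<1$, $\delta>0$, and $0<\underline\rho\le\overline\rho$. A point $z$ is *acceptable to* $z^{(l)}$ if

$$
f(z)\le f^{(l)}-\gamma h^{(l)}\quad\text{or}\quad h_c(z)\le h_c^{(l)}-\gamma h^{(l)}\quad\text{or}\quad h_F(z)\le h_F^{(l)}-\gamma h^{(l)}. \tag{3.1}
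$$

By considering the measure that attains $h^{(l)}$, we see that

$$
h(z)\le(1-\gamma)h^{(l)}\quad\Longrightarrow\quad z\text{ is acceptable to }z^{(l)}. \tag{3.2}
$$

The filter is an initially empty list of iterates. A point is acceptable to the filter if it is acceptable to every entry. A new entry removes those entries whose values of $f$, $h_c$, and $h_F$ are all larger than its own. For a step $d$ from $z^{(k)}$, set $\Delta l:=-\nabla f(z^{(k)})^Td$ and $\Delta f:=f^{(k)}-f(z^{(k)}+d)$.

**Iteration $k$ of the SLPEC-filter algorithm.** Choose any $\rho\in[\underline\rho,\overline\rho]$.

1. Solve LPEC$(z^{(k)},\rho)$ for a step $d$. If no feasible step is found, add $z^{(k)}$ to the filter and call a restoration phase. That phase either ends the iteration with a point $z^{(k+1)}$ acceptable to the filter, or fails and stops the algorithm.
2. If $d=0$, stop.
3. If $z^{(k)}+d$ is acceptable to the filter and to $z^{(k)}$, take it as $z^{(k+1)}$ in either of two cases.
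   - *h-type iteration:* $\Delta l<\delta(h^{(k)})^2$. In this case, add $z^{(k)}$ to the filter.
   - *f-type iteration:* $\Delta l\ge\delta(h^{(k)})^2$ and $\Delta f\ge\sigma\Delta l$.
4. If the step was not taken, halve $\rho$ and return to Step 1.

### 3.2 Assumptions

We use the four assumptions of Leyffer and Munson (2007), in the following explicit form.

**A1.** The iterates lie in a compact set.

**A2.** The functions $f,c,F$ are $C^2$ on an open set containing this compact set and the trial points.

**A3.** Every feasible accumulation point satisfies MPEC-MFCQ.

**A4.** For some fixed $\epsilon>0$, the LPEC solver examines every $\epsilon$-*active* piece, meaning that $|y_j|\le\epsilon$ for $j\in J$ and $|F_j(z)|\le\epsilon$ for $j\notin J$. If such a piece admits a feasible step, the solver returns a feasible step whose predicted reduction is at least as large.

Solving each LPEC globally satisfies A4.

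## 4 A Counterexample for SLPEC-Filter

### 4.1 Preliminaries

Let $M_0=1$, and let the sequence $M_j/j!$ be nondecreasing and log-convex. The *Denjoy–Carleman class* $C\{M\}$ consists of the smooth functions that, on each compact set, satisfy $|\partial^\beta\phi|\le A^{|\beta|+1}M_{|\beta|}$ for some $A$ and all multi-indices $\beta$. The class is *quasianalytic* if $\sum_jM_j/M_{j+1}=\infty$.

The choice $M_j=j!$ gives the analytic functions. The Gevrey classes $M_j=(j!)^s$, $s>1$, are not quasianalytic. A reader interested only in $C^\infty$ data may take $M_j=(j!)^2$.

Fix a class that is not quasianalytic. Let $X$ be the Banach space of smooth functions on $\mathbb R$ with finite norm

$$
\|\phi\|_X:=\sup_j\ \sup_{\mathbb R}\ |\phi^{(j)}|/(2^jM_j).
$$

We use the following result (Hörmander, 1990, Theorem 1.3.5). If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth $\phi\ge0$ with integral one, support in $[0,\sum_j a_j]$, and $|\phi^{(j)}|\le2^j/(a_0\cdots a_j)$.

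Take $a_0=b$ and $a_j=\min(b,M_{j-1}/M_j)$. Then $\phi\in X$, and its support shrinks to a point as $b\downarrow0$. By translating and integrating, we obtain a *ramp* on any given interval. This is a nondecreasing function in $X$ that equals 0 to the left of the interval and 1 to its right.

There is also a function $\theta\in X$ with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$. Indeed, for each $t>0$, some ramp vanishes on $(-\infty,0]$ and has positive derivative near $t$. Countably many of these neighborhoods cover $(0,\infty)$. We let $\theta$ be a positive combination of the corresponding ramps that converges in $X$.

### 4.2 The Example

**Theorem 4.1.** *Fix the parameters of the algorithm and a class $C\{M\}$ that is not quasianalytic. There exist an MPEC with $n=5$, $q=1$, and data in $C\{M\}$, and a nonempty open set $Q_0$, with the following properties.*

1. *MPEC-LICQ holds at every feasible point.*
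2. *The origin is M-stationary, but every B-stationary point has $y\ge\sqrt{2/3}$.*
3. *Let $z^{(0)}\in Q_0$, and let all LPECs be solved globally. However the radii are reset in $[\underline\rho,\overline\rho]$, the algorithm generates an infinite sequence of h-type iterations, and $z^{(k)}\to0$.*

*In particular, A1–A4 hold and (B) fails.*

Set $w_0:=\min(\underline\rho,\gamma,1-\gamma)/200$. Given $w_k$, choose a ramp $s_k$ on $[w_k/4,w_k/2]$, and then choose $w_{k+1}>0$ so that

$$
w_{k+1}\le w_k^4,\qquad w_{k+1}\|s_k\|_X\le2^{-k}. \tag{4.1}
$$

Since $w_0\le1/400$, it follows that

$$
w_{k+1}\le10^{-7}\min(\gamma,1-\gamma)\,w_k. \tag{4.2}
$$

With $T_k:=20w_0(4/5)^k$, define

$$
S_i(w):=\sum_{k\ge0}(w_{k+i}-w_{k+i+1})s_k(w)\quad(i=1,4),
$$

$$
\Theta(w,t):=\sum_{k\ge0}w_{k+1}\bigl(1-s_k(w)\bigr)\theta(t-T_k).
$$

By (4.1), $S_1,S_4\in X$. Log-convexity gives $M_aM_b\le M_{a+b}$, so (4.1) also yields $\Theta\in C\{M\}$. Note that $\Theta\ge0$. Each $S_i$ vanishes for $w\le0$, is positive for $w>0$, and has the plateaus

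$$
S_i(w)=w_{k+i}\qquad\text{for } w_k/2\le w\le2w_k. \tag{4.3}
$$

Our MPEC has the variables $z=(w,t,u,v,y)$, and its data belong to $C\{M\}$:

$$
\begin{aligned}
\text{minimize}\quad&u+v-2y+(w+t)S_4(w)-S_1(w)-3\overline\rho\,s_0(w)+\Theta(w,t)\\
\text{subject to}\quad&c_1:=w-S_1(w)\ge0,\\
&c_2:=u+S_4(w)-y^3\ge0,\\
&c_3:=v\ge0,\\
&0\le y\ \perp\ F:=t-v\ge0 .
\end{aligned}\tag{4.4}
$$

Each variable has one task. The linearization of $c_1$ moves $w$ from one plateau to the next, and $u$ leaves a tiny violation at each iterate. The variable $t$ controls the distance to the corner, beyond which $y$ gives descent. The variable $v$ lets the LPEC reach the corner with a radius of about $t/2$, so the shorter steps that are accepted stay away from it. The term $\Theta$ serves only to remove B-stationary points near the origin.

We will show that $z^{(k)}$ lies in the open box $Q_k$ defined by

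$$
|w-w_k|<\tfrac12w_k,\qquad 10w_03^{-k}<t<T_k,\qquad |u+w_{k+3}|<\tfrac12w_{k+3},\qquad |v|,|y|<w_{k+4}.
$$

### 4.3 Analysis of the Iterates

When $k$ is fixed, we write $\alpha:=w_{k+3}$ and $\eta:=w_{k+4}$. The first lemma records the values that enter the filter.

**Lemma 4.1.** *On $Q_k$, we have $\alpha/3<h=h_c<2\alpha$ and $h_F<\gamma h$. Moreover, $f<-3\overline\rho$ on $Q_0$, and $-w_k<f<-w_{k+1}$ on $Q_k$ for $k\ge1$.*

**Proof.** The function $\Theta$ vanishes on $Q_k$, because $s_j(w)=1$ for $j\ge k$ and $t<T_j$ for $j<k$. Hence (4.3) gives

$$
f=u+v-2y+\eta(w+t)-w_{k+1}-3\overline\rho\,s_0(w),\qquad c_1=w-w_{k+1},\qquad c_2=u+\eta-y^3. \tag{4.5}
$$

Here $s_0(w)=1$ if $k=0$, and $s_0(w)=0$ otherwise. By (4.2), both $c_2$ and $u+v-2y+\eta(w+t)$ lie in $(-2\alpha,-\alpha/3)$. In addition, $c_1>0$, $|c_3|<\eta$, and $h_F=|y|<\eta<\gamma\alpha/3$. The claims follow. □

Next, we solve the LPEC explicitly.

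**Lemma 4.2.** *Let $z\in Q_k$, $R:=(t-v)/2$, and $\rho\ge R/2$. Then $\rho>2w_k$, and LPEC$(z,\rho)$ has a unique global solution $d$. The point $z^+:=z+d$ satisfies*

$$
w^+=w_{k+1},\qquad u^+=-\eta-2y^3+3y^2y^+, \tag{4.6}
$$

*and its other components are as follows.*

*(a) If $\rho<R$, then $t^+=t-\rho$ and $v^+=y^+=0$.*

*(b) If $\rho\ge R$, then $t^+=v^+=\max(0,t-\rho)$ and $y^+=y+\rho$.*

**Proof.** We have $t>10w_k$ and $|v|<t/5$, so $\rho\ge t/5>2w_k$.

By (4.5), the LPEC minimizes $u^++v^+-2y^++\eta(w^++t^+)$. The linearizations of $c_1$ and $c_2$ bound $w^+$ and $u^+$ below by the values in (4.6). These values lie inside the trust region: they differ from $w$ by less than $2w_k$, and from $u$ by at most $2\alpha+3\eta^2\rho$. Thus (4.6) holds, and it remains to minimize

$$
\psi:=v^++\eta t^+-(2-3y^2)y^+
$$

in the trust region, subject to $v^+\ge0$ and $0\le y^+\perp t^+-v^+\ge0$.

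If $\rho<R$, then $t^+-v^+\ge2R-2\rho>0$ throughout the trust region. This forces $y^+=0$ and gives (a).

If $\rho\ge R$, the piece $t^+=v^+$ is consistent. The common value of $t^+$ and $v^+$ ranges over $[\max(0,t-\rho),\,v+\rho]$, and $y^+$ ranges over $[0,y+\rho]$. The unique minimizer on this piece is given by (b), and there

$$
\psi\le(1+\eta)(\rho+\eta)-(2-3\eta^2)(\rho-\eta)<0 .
$$

On the other piece, $y^+=0$ and $\psi\ge0$. This proves (b). □

**Proof of Theorem 4.1.** *Part 1.* For $w>0$, let $k$ be the first index with $w>w_k/4$. Then $S_1(w)\le w_{k+1}<w$. Hence $c_1\ge0$ is equivalent to $w\ge0$, and $c_1$ is active only at $w=0$, where its gradient is $e_w$. The gradients of $c_3$, $y$, and $F$ are $e_v$, $e_y$, and $e_t-e_v$. Only $\nabla c_2$ has a $u$-component, so MPEC-LICQ holds.

*Part 2.* We have $\nabla f(0)=e_u+e_v-2e_y$. The origin is therefore M-stationary with $\lambda=(0,1,1)$, $\mu=0$, and $\nu=-2$.

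Now let $z$ be any feasible point. If $F(z)>0$, then $t>0$, and small steps along $-e_t$ are feasible. They give descent, because

$$
\partial_tf=S_4(w)+\partial_t\Theta(w,t)>0 .
$$

Indeed, both terms are nonnegative. The first is positive if $w>0$, and the second is positive if $w=0$, since $T_k\to0$.

If $F(z)=0$, the direction $e_y+3y^2e_u$ satisfies the linearized constraints and has slope $3y^2-2$. Thus B-stationarity requires $y\ge\sqrt{2/3}$.

*Part 3.* Suppose that $z^{(l)}\in Q_l$ for $l\le k$ and that the filter consists of $z^{(0)},\dots,z^{(k-1)}$. We apply Lemma 4.2 at $z=z^{(k)}$. Since $R<T_0<\underline\rho$, the inner loop starts with a radius larger than $R$.

*Every radius $\rho\in[R,\overline\rho]$ is rejected.* Lemma 4.2(b) and (4.3) give

$$
c_2(z^+)=w_{k+5}-\eta-\rho^2(\rho+3y)\le-\tfrac12\rho^3,
$$

$$
f(z^+)\ge-2\eta-2(\rho+\eta)-w_{k+2}>-3\rho .
$$

Let $l\ge0$ be the first index with $3\rho\ge w_{l+2}$. Then $l\le k$, because $\rho>w_k$. If $l=0$, then $f^{(l)}<-3\overline\rho\le-3\rho$. If $l\ge1$, then $f^{(l)}<-w_{l+1}<-3\rho$. Using Lemma 4.1 and (4.1), we obtain

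$$
f(z^+)>f^{(l)},\qquad h_c(z^+)\ge\frac{w_{l+2}^3}{54}>2w_{l+3}>h^{(l)},\qquad h_F(z^+)\ge0>h_F^{(l)}-\gamma h^{(l)}. \tag{4.7}
$$

All three tests in (3.1) fail, so the step is rejected.

*The first radius below $R$ is accepted.* This radius lies in $[R/2,R)$, so Lemma 4.2(a) applies. We have

$$
\frac t3<\frac{t+v}2<t^+\le\frac{3t+v}4<\frac{4t}5,\qquad |u^++\eta|\le2\eta^3<\frac\eta2 .
$$

Hence $z^+\in Q_{k+1}$. Lemma 4.1 and (4.2) give $h(z^+)<2\eta<(1-\gamma)h^{(l)}$ for every $l\le k$. By (3.2), $z^+$ is acceptable to the filter and to $z^{(k)}$. The iteration is h-type, because

$$
\Delta l=(u-u^+)+v-2y+\eta(w-w_{k+1}+\rho)<-\tfrac12\alpha+6\eta<0 .
$$

Thus $z^{(k)}$ joins the filter. It removes no entry, since Lemma 4.1 shows that the values $f^{(l)}$ increase with $l$. This completes the induction. The boxes $Q_k$ shrink to the origin, so $z^{(k)}\to0$. □

## 5 Corrected Convergence Results

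### 5.1 Preliminaries

The regular normal cone $\widehat N_\Omega(z)$ is the polar of the tangent cone to $\Omega$ at $z$. The limiting normal cone $N_\Omega(z)$ consists of all limits of regular normals at points of $\Omega$ tending to $z$. We need three standard tools.

**Stability** (Robinson, 1976; Bonnans and Shapiro, 2000, Theorem 2.87). Let $\Phi(z,p)$ and its $z$-Jacobian be continuous. Suppose that $\Phi(\cdot,p^*)\in K_J$ holds at $z^*$ and satisfies MFCQ there. Then, for some $L$ and all $(z,p)$ near $(z^*,p^*)$,

$$
\operatorname{dist}\bigl(z,\{\zeta:\Phi(\zeta,p)\in K_J\}\bigr)\le L\operatorname{dist}(\Phi(z,p),K_J). \tag{5.1}
$$

**Normal cone calculus** (Henrion et al., 2002, Theorem 4.1). If $G$ is $C^1$ and $\operatorname{dist}(z,\Omega)\le L\operatorname{dist}(G(z),K)$ near $z^*\in\Omega$, then

$$
N_\Omega(z^*)\subseteq G'(z^*)^TN_K(G(z^*)). \tag{5.2}
$$

The set $K$ is a product of half-lines and copies of $\{0\le a\perp b\ge0\}$. At the corner of the latter set, the limiting normals are the pairs with zero product or with two negative components. Thus, under (5.2), the inclusion $-\nabla f(z^*)\in N_\Omega(z^*)$ implies M-stationarity.

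**Definability** (van den Dries and Miller, 1996). We call the data *locally definable* if, on a box around each point, $f,c,F$ are definable in a common o-minimal structure on the real field. Semialgebraic and real analytic data have this property. So do data in a quasianalytic class $C\{M\}$, by the main theorem of Rolin et al. (2003).

Sets described by first-order formulas in definable data are definable. Every point in the closure of a definable set is the limit of a definable curve in that set. Near its endpoint, such a curve is $C^1$ and has monotone coordinates.

### 5.2 Main Convergence Results

**Theorem 5.1.** *Under A1–A4, every infinite sequence of iterates has a feasible, M-stationary accumulation point.*

By Theorem 4.1, M-stationarity cannot be replaced here by B-stationarity, even under MPEC-LICQ. An extra condition on the data does allow this replacement.

**Theorem 5.2.** *Let A1–A4 hold, and let the data be locally definable. Then every infinite sequence of iterates has a feasible, B-stationary accumulation point.*

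Theorems 4.1 and 5.2 together give a sharp threshold.

**Corollary 5.1.** *Fix the parameters of the algorithm. Assumptions A1–A4 imply (B) for all MPECs with data in $C\{M\}$ if and only if $C\{M\}$ is quasianalytic.*

**Outline of the Proof.** Lemma 5.1 converts nearby feasible points into LPEC steps. Lemma 5.2 shows that a substantially better feasible point yields an f-type iteration, unless a lower and nearly feasible entry intervenes. This settles the case of finitely many entries (Lemma 5.3). Otherwise, suitable entries lie close to feasible points with stationarity error $O(\sqrt h)$ (Lemma 5.4), which gives Theorem 5.1. Failure of (B) would put such points at least a multiple of $\sqrt h$ below their limiting objective value. Lemma 5.5 excludes this for definable data.

### 5.3 Convergence Proof

Throughout this subsection, A1–A4 hold and the run is infinite. Let $\mathcal E$ be the set of iterations that add an entry to the filter, whether or not that entry is later removed. All other iterations are f-type.

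**Lemma 5.1.** *Let $z^*$ be a feasible accumulation point. There are a closed ball $U$ around $z^*$ and a constant $L\ge1$ such that the following hold.*

1. *For $z\in U$, we have $\operatorname{dist}(z,\Omega)\le Lh(z)$.*
2. *For $z\in U$ and $z'\in\Omega\cap U$, there is a vector $d$ with $\|d-(z'-z)\|\le L\|z'-z\|^2$ that satisfies the linearized constraints at $z$ on an $\epsilon$-active piece.*
3. *If $z^*$ is not B-stationary, there is $\kappa>0$ such that, for every small $r>0$, some $z'\in\Omega$ satisfies $\|z'-z^*\|\le r/2$ and $f(z')\le f(z^*)-2\kappa r$.*

**Proof.** For $z$ near $z^*$, every piece nearest to $G(z)$ contains $G(z^*)$, and all pieces containing $G(z^*)$ are $\epsilon$-active at $z$. Apply (5.1) to these finitely many pieces.

The choice $\Phi(\zeta,p)=G(\zeta)$ gives Part 1. For Part 2, choose $\Phi(\zeta,p)=G(p)+G'(p)(\zeta-p)$ and note that $\Phi(z',z)=G(z')+O(\|z'-z\|^2)$.

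For Part 3, there are a piece $K_J$ containing $G(z^*)$ and a vector $d$ with $G(z^*)+G'(z^*)d\in K_J$ and $\nabla f(z^*)^Td<0$. Since $K_J$ is convex, $h(z^*+\tau d)=O(\tau^2)$ as $\tau\downarrow0$. Take $\tau=r/(4\|d\|)$ and use Part 1 to move $z^*+\tau d$ into $\Omega$. □

The next lemma replaces the faulty estimate discussed in Section 2.2.

**Lemma 5.2.** *Let $z^*$ be a feasible accumulation point. There are constants $C\ge2$ and $r_0>0$ with the following property. Suppose that $\|z^{(k)}-z^*\|\le r_0$, $0<r\le r_0$, and $z'\in\Omega$ satisfies*

$$
\|z'-z^{(k)}\|\le r,\qquad D:=f^{(k)}-f(z')\ge C\bigl(r^2+h^{(k)}\bigr).
$$

*Then one of the following holds.*

*(a) Iteration $k$ is f-type, and $f^{(k+1)}\le f^{(k)}-\sigma D/2$.*

*(b) Some $l\in\mathcal E$ with $l<k$ has $h^{(l)}\le Cr^2$ and $f^{(l)}\le f^{(k)}-\sigma D/4$.*

*In particular, suppose that $z^*$ is not B-stationary, and fix a sufficiently small $r>0$. Then (a) or (b) holds with $D\ge\kappa r$ whenever $z^{(k)}$ is close enough to $z^*$.*

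**Proof.** Choose $B\ge1$ such that, in $U$, $\|\nabla f\|_1\le B$ and the linearization errors of $f$ and $G$ are at most $B\|d\|^2$. Choose $r_0\le\min(\underline\rho/2,1/L)$ so that the ball of radius $5r_0$ around $z^*$ lies in $U$ and $h\le1$ on that ball. Set

$$
C:=\max\bigl\{2\delta,\ 2B(1+L),\ 64B/(1-\sigma)\bigr\}.
$$

Lemma 5.1(2) provides a step of length at most $2r$ whose predicted reduction is at least $D-B(1+L)r^2\ge D/2$. By A4, at every radius $\rho\ge2r$ the solver returns a nonzero step with

$$
\Delta l\ge D/2\ge\delta(h^{(k)})^2 .
$$

At these radii, the algorithm cannot stop, enter restoration, or take an h-type step. The inner loop starts with $\rho\ge2r$. If it accepts a step at such a radius, then (a) holds.

Otherwise, it rejects a step $d$ at a radius in $[2r,4r)$. For this step,

$$
\Delta f\ge\Delta l-16Br^2\ge\sigma\Delta l\ge\sigma D/2\ge\gamma h^{(k)},\qquad h(z^{(k)}+d)\le16Br^2 .
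$$

The step passes the reduction test and is acceptable to $z^{(k)}$. It must therefore be unacceptable to some filter entry $z^{(l)}$. By (3.2) and $\gamma\le\sigma$,

$$
h^{(l)}<16Br^2/(1-\gamma)\le Cr^2/4\le D/4 .
$$

Failure of the first test in (3.1) now gives

$$
f^{(l)}<f^{(k)}-\sigma D/2+\gamma h^{(l)}\le f^{(k)}-\sigma D/4 ,
$$

which proves (b).

For the last assertion, take $z'$ from Lemma 5.1(3) with $r\le\min(r_0,\kappa/(2C))$. If $z^{(k)}$ is close enough to $z^*$, then $\|z'-z^{(k)}\|\le r$, $h^{(k)}\le r^2$, and $D\ge\kappa r\ge C(r^2+h^{(k)})$. □

**Lemma 5.3.** *Every $k\in\mathcal E$ has $h^{(k)}>0$. If $\mathcal E$ is finite, then every accumulation point is feasible and B-stationary. If $\mathcal E$ is infinite, then $\inf_{k\in\mathcal E}h^{(k)}=0$.*

**Proof.** If $h^{(k)}=0$, then $d=0$ is feasible on an $\epsilon$-active piece. The solver therefore returns a step with $\Delta l\ge0=\delta(h^{(k)})^2$, and $k\notin\mathcal E$.

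Suppose that $\mathcal E$ is finite. For large $k$, we have $f^{(k)}-f^{(k+1)}\ge\sigma\delta(h^{(k)})^2$. Since the values $f^{(k)}$ are bounded, both sides tend to zero, and all accumulation points are feasible. If one of them is not B-stationary, apply the last assertion of Lemma 5.2 with $r$ so small that $Cr^2<h^{(l)}$ for all $l\in\mathcal E$. Alternative (b) is impossible. Hence $f^{(k)}-f^{(k+1)}\ge\sigma\kappa r/2$ infinitely often, a contradiction.

Finally, suppose that $h^{(k)}\ge a>0$ on $\mathcal E$, and let $l<k$ belong to $\mathcal E$. The point $z^{(k)}$ is acceptable either to $z^{(l)}$ or to an entry whose triple $(f,h_c,h_F)$ is componentwise smaller. The triples of $z^{(k)}$ and $z^{(l)}$ are therefore at least $\gamma a$ apart. These triples are bounded, so $\mathcal E$ is finite. □

We call $k\in\mathcal E$ *leading* if no earlier $l\in\mathcal E$ has both $h^{(l)}<h^{(k)}$ and $f^{(l)}<f^{(k)}$. By induction, each $k\in\mathcal E$ admits a leading index $l\le k$ with

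$$
h^{(l)}\le h^{(k)},\qquad f^{(l)}\le f^{(k)}. \tag{5.3}
$$

Leading entries are almost stationary. The use of the scale $\sqrt h$ below is in the spirit of the filter-slack estimates of Gonzaga et al. (2003).

**Lemma 5.4.** *Let $z^{(k)}\to z^*\in\Omega$ along an infinite set of leading indices. There is a constant $C'$ such that, for large $k$ in this set, there exist $\hat z^{(k)}\in\Omega$ and $\xi^{(k)}$ with*

$$
\xi^{(k)}-\nabla f(\hat z^{(k)})\in\widehat N_\Omega(\hat z^{(k)}),\qquad \|\xi^{(k)}\|_2\le C'\sqrt{h^{(k)}},\qquad f(\hat z^{(k)})\le f^{(k)}+C'h^{(k)},
$$

*and $\hat z^{(k)}\to z^*$.*

**Proof.** Write $h=h^{(k)}>0$ and $r=\sqrt{h/(2C)}$, with the constants of Lemma 5.2. Alternative (a) of that lemma is impossible because $k\in\mathcal E$. Alternative (b) is impossible because $Cr^2<h$ and $k$ is leading. Thus, for large $k$,

$$
f(z')>f^{(k)}-2Ch\qquad\text{for all }z'\in\Omega\text{ with }\|z'-z^{(k)}\|\le r. \tag{5.4}
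$$

Let $\Lambda:=2C(2C+BL+1)$, and minimize

$$
\phi(z'):=f(z')+\Lambda\|z'-z^{(k)}\|_2^2
$$

over the compact set of points $z'$ in (5.4). By Lemma 5.1(1), for large $k$ this set contains a point within distance $Lh<r$ of $z^{(k)}$. At that point,

$$
\phi\le f^{(k)}+BLh+\Lambda nL^2h^2\le f^{(k)}+(BL+1)h .
$$

At feasible points with $\|z'-z^{(k)}\|=r$, inequality (5.4) gives

$$
\phi>f^{(k)}-2Ch+\Lambda r^2=f^{(k)}+(BL+1)h .
$$

A minimizer $\hat z^{(k)}$ therefore lies strictly inside the ball and is a local minimizer of $\phi$ on $\Omega$. Hence $-\nabla\phi(\hat z^{(k)})\in\widehat N_\Omega(\hat z^{(k)})$. The claims follow with $\xi^{(k)}:=2\Lambda(z^{(k)}-\hat z^{(k)})$. □

**Proof of Theorem 5.1.** By Lemma 5.1(1) and (5.2), it suffices to find a feasible accumulation point $z^*$ with $-\nabla f(z^*)\in N_\Omega(z^*)$.

If $\mathcal E$ is finite, Lemma 5.3 gives a B-stationary accumulation point. Small multiples of tangent vectors to $\Omega$ satisfy the linearized constraints, so $-\nabla f(z^*)\in\widehat N_\Omega(z^*)\subseteq N_\Omega(z^*)$.

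If $\mathcal E$ is infinite, Lemma 5.3 and (5.3) give infinitely many leading indices with $h^{(k)}\to0$. Pass to a convergent subsequence and take limits in Lemma 5.4. □

The last ingredient is a weak form of the Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Bolte et al., 2007). We include the short argument.

**Lemma 5.5.** *Let the data be locally definable, and let $\bar z\in\Omega$ and $A>0$. Then $\bar z$ is not in the closure of the set $W$ of points $z\in\Omega$ such that $f(z)<f(\bar z)$ and, for some $\xi$,*

$$
\xi-\nabla f(z)\in\widehat N_\Omega(z),\qquad \|\xi\|_2\le A\bigl(f(\bar z)-f(z)\bigr).
$$

**Proof.** The intersection of $W$ with a small box around $\bar z$ is definable. If the claim fails, there is a $C^1$ curve $z(s)\in W$, $0<s\le s_0$, with monotone coordinates and $z(s)\to\bar z$ as $s\downarrow0$. This curve has finite length.

Both $\dot z(s)$ and $-\dot z(s)$ are tangent to $\Omega$, so $\dot z(s)$ is orthogonal to every regular normal at $z(s)$. The positive function $g(s):=f(\bar z)-f(z(s))$ therefore satisfies

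$$
|\dot g(s)|\le A\,g(s)\,\|\dot z(s)\|_2 .
$$

Integration shows that $\log g$ is bounded, which contradicts $g(s)\to0$. □

**Proof of Theorem 5.2.** By Lemma 5.3, we may assume that $\mathcal E$ is infinite. Define the finite number

$$
f^*:=\lim_{a\downarrow0}\ \inf\{f^{(k)}:\ k\in\mathcal E,\ h^{(k)}\le a\}.
$$

Choose a subsequence of $\mathcal E$ along which $h^{(k)}\to0$, $f^{(k)}\to f^*$, and $z^{(k)}\to z^*$. We claim that $z^*$ is B-stationary.

Suppose that it is not, and fix a small $r>0$. Apply the last assertion of Lemma 5.2 at an index $k$ of this subsequence so large that $f^{(k)}\le f^*+\sigma\kappa r/8$. Since $k\in\mathcal E$, alternative (b) holds. By (5.3), there is a leading index $l=l(r)$ with

$$
h^{(l)}\le Cr^2,\qquad f^{(l)}\le f^*-\sigma\kappa r/8 .
$$

With $\kappa':=\sigma\kappa/(8\sqrt C)$, it follows that

$$
f^*-f^{(l)}\ge\kappa'\sqrt{h^{(l)}}>0 . \tag{5.5}
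$$

Let $r\downarrow0$ along a sequence for which the indices $l$ increase and $z^{(l)}$ converges to some $\bar z$. Then $\bar z$ is a feasible accumulation point. The definition of $f^*$ gives $f(\bar z)\ge f^*$, and (5.5) gives the reverse inequality. Hence $f(\bar z)=f^*$.

Now apply Lemma 5.4 at $\bar z$. For large $l$,

$$
f(\bar z)-f(\hat z^{(l)})\ \ge\ \kappa'\sqrt{h^{(l)}}-C'h^{(l)}\ \ge\ \frac{\kappa'}2\sqrt{h^{(l)}}\ \ge\ \frac{\kappa'}{2C'}\|\xi^{(l)}\|_2 .
$$

Thus $\hat z^{(l)}$ belongs to the set $W$ with $A=2C'/\kappa'$. Since $\hat z^{(l)}\to\bar z$, this contradicts Lemma 5.5. □

## 6 Second-Order Steps and Computational Considerations

### 6.1 Other Filters and Quadratic Models

The counterexample does not depend on splitting $h$ into two measures. By (4.7), each rejected point is worse in both $f$ and $h$ than the current iterate or some entry. Each accepted point satisfies the test in (3.2). The run is therefore unchanged with the usual two-dimensional filter in $(h,f)$.

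Exact Hessians do not help either. If the run starts with $y=0$, then all second derivatives of the data in (4.4) vanish at every iterate. The quadratic model then equals the linear one. Suppose that it is minimized in the same trust region, with the constraints active at the LPEC solution imposed as equations. The LPEC solution is a strict local minimizer of this convex problem, and hence its unique solution.

### 6.2 Second-Order Corrections

A natural remedy is to correct a rejected trial point before halving the radius. Let $K_J$ be the piece selected by the LPEC. A *least-norm correction* replaces a point $z'$ by $z'+d'$, where $d'$ is the shortest Euclidean vector with $G(z')+Pd'\in K_J$. The Jacobian $P$ is either always frozen, $P=G'(z^{(k)})$, or always updated, $P=G'(z')$.

**Proposition 6.1.** *Fix the parameters, an integer $m$, and a class $C\{M\}$ that is not quasianalytic. Let the algorithm solve its LPECs globally and try up to $m$ successive least-norm corrections after each rejection. Corrected points must still be acceptable to the filter and to $z^{(k)}$. Then there are an MPEC with six variables and data in $C\{M\}$, and a starting point, for which the iterates converge to a point that satisfies MPEC-LICQ and is not B-stationary.*

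**Proof.** Modify (4.4) by introducing a variable $p$, adding $p$ to the objective, and replacing $c_2\ge0$ by

$$
u+S_4(w)\ge0,\qquad c_4:=p-p^2-y^2\ge0 .
$$

MPEC-LICQ holds at the origin, and $e_y$ is still a descent direction there. Start in $Q_0$ with $y=0$ and $p=0$. Whenever $y=p=0$, Lemmas 4.1 and 4.2 remain valid, and the LPEC gives $p^+=0$. Steps with $R/2\le\rho<R$ are accepted as before and preserve $y=p=0$.

For $\rho\ge R$, the trial point has $(p,y)=(0,\rho)$. The correction problem separates into blocks. It leaves $w,t,v$ unchanged and does not decrease $u$. Let $V_i$ be the value of $-c_4$ after $i$ corrections, so that $V_0=\rho^2$.

With a frozen Jacobian, $y=\rho$ throughout and $p_{i+1}=p_i^2+\rho^2$. Then $V_i=p_{i+1}-p_i$, and

$$
V_{i+1}=(p_{i+1}+p_i)V_i\ge\rho^2V_i .
$$

With an updated Jacobian, $(p,y)$ moves less than halfway toward the center $(1/2,0)$ of the disc $c_4\ge0$. Hence $y$ stays positive, and

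$$
V_{i+1}=V_i^2/(1+4V_i).
$$

Each such move is a projection onto a half-plane containing the origin, so $\|(p,y)\|_2\le\rho$.

In both cases $p-2y\ge-\sqrt5\,\rho$. The trial point and its corrections therefore satisfy

$$
f\ge-\eta-w_{k+2}-\sqrt5\,\rho>-3\rho .
$$

The recurrences also give $V_0,\dots,V_m\ge\omega(\rho)$ for a positive nondecreasing function $\omega$ that depends only on $m$. Add the condition $2w_{k+1}\le\omega(w_k/3)$ to (4.1). For the index $l$ used in (4.7), all these points then have

$$
h_c\ge\omega(w_{l+2}/3)\ge2w_{l+3}>h^{(l)} .
$$

They are rejected, and the induction of Theorem 4.1 goes through. □

### 6.3 Escape Times for Polynomial Data

Theorem 5.2 gives no uniform bound on the time spent near a spurious point. Fix a run on (4.4) and an integer $N$. The first $N$ iterations use values and gradients at finitely many points, all in a box that does not depend on $N$.

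Polynomials are dense in $C^2$ on this box. They remain dense among the functions that match the values and gradients of the data at these points and at the origin. Hence there are polynomial MPECs, arbitrarily $C^2$-close to (4.4) on the box, with the same first $N$ iterations and the same linearization at the origin.

Even for polynomial data with uniformly bounded second derivatives on that box, the method can therefore spend arbitrarily many iterations in any given neighborhood of the origin. The origin still satisfies MPEC-LICQ and has a descent direction of slope $-2$.

## 7 Conclusions

Solving the LPEC globally ensures that a descent direction around a corner is found, but the filter may reject it forever. This happens on a smooth MPEC that satisfies MPEC-LICQ, so the convergence theorem of Leyffer and Munson (2007) is false as stated. A fixed number of least-norm corrections does not repair it.

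Under the original assumptions, an infinite run is guaranteed an M-stationary accumulation point. For locally definable data, which cover polynomial and analytic models, the unmodified method also has a B-stationary accumulation point. Among Denjoy–Carleman classes, this stronger guarantee holds exactly for the quasianalytic ones.
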